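# Max-min fair modular flows on trees: the load is the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Pióro proved that max-min fair allocation of integral flows to $D$ demands on fixed paths is NP-hard, and solved the problem by a sequence of mixed-integer programs. We study how far exact methods can be improved on tree networks in which at most $w$ paths visit each vertex. On such networks the problem can be solved in time $D^wL^{O(1)}$, where $L$ is the input length and capacities are written in binary. Our main result is that, under the primal pathwidth SETH, this exponent is optimal up to an additive constant: for no fixed $w\ge12$ and $\varepsilon>0$ is there an $O(L^{w-8-\varepsilon})$ algorithm, even for maximum degree three. The construction also gives W[1]-hardness in $w$, and an unconditional size bound for linear programs that describe all optimal solutions. In contrast to the fair problem, maximizing the total flow is NP-hard already for $w=14$.

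**Keywords:** Max-min fairness, Modular flows, Tree networks, Lower bounds

## 1 Introduction

This paper studies the cost of computing Max-Min Fair (MMF) flows exactly, when each demand has one fixed path and receives a whole number of modules. Continuous flows are found by the lifting algorithm [2]. For modular flows, Nilsson and Pióro [1] proved NP-hardness, noted that the problem is easy if each path has at most one shared edge, and gave an exact method that solves one mixed-integer program per flow level.

Sarkar and Tassiulas [3] had earlier shown NP-hardness for discrete multicast layers. Frank and Murota [4] gave a polynomial algorithm for fair integral single-commodity flows. Without fairness, maximum integral multiflow is NP-hard on trees [5], and parameterized hardness is known for flow problems in which routes have to be chosen [6,7]. Closest to our setting, Jansen and Kratsch [8] show that integer programs of bounded treewidth are easy for small domains and NP-hard for large ones.

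These results do not settle the fair problem on lightly loaded trees. Dynamic programming over all flow values takes time exponential in the length of the capacities. Hardness proofs, for their part, need variables that range freely over many values, and fairness tends to remove this freedom.

We show that fairness makes large capacities harmless: a dynamic program needs only $D$ candidate values per demand (Proposition 6). We then show that almost all of this remaining freedom can occur. Narrow systems of integer inequalities can be simulated by ties between fair allocations on a tree, with an overhead nearly linear in the range of the variables (Proposition 1). The lower bounds (Propositions 3 and 4) follow from this simulation.

### 1.1 Notation

As in [1], demands are indexed by $d=1,\dots,D$, and each undirected edge $e$ has a positive integer capacity $c_e$. Each demand has a nonempty simple path, given as a list of edges. We put $\delta_{ed}=1$ if the path of $d$ uses $e$, and $\delta_{ed}=0$ otherwise. An allocation $x$ sorted in non-decreasing order is written $\vec x$, and $\succeq$ is the lexicographic order.

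The *load* $w$ is the largest number of paths that visit one vertex, including paths that end there. The input length is $L$.

### 1.2 Problem description

An allocation is *feasible* if its entries are non-negative integers and $\sum_d\delta_{ed}x_d\le c_e$ for all $e$. An Optimal Integral Solution (OIS) is a feasible allocation with lexicographically largest $\vec x$. The decision version in [1] is as follows.

**FIXMMF-MF:**
INSTANCE: A network, the demand paths, and an integral target vector $x^T$.
QUESTION: Is there a feasible $x$ with $\vec x\succeq\vec x^{\,T}$?

*Example 1.* Two demands on an edge of capacity $2n$ can fill it in $2n+1$ ways, but only $(n,n)$ is an OIS. A demand can take many values in optimal solutions only if other demands take the values that it leaves vacant. This happens to the first entry of
$$(0,1,2,3),\quad(1,0,2,3),\quad(2,0,1,3),\quad(3,0,1,2).$$
Our construction realizes ties of this form at constant load.

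### 1.3 The complexity assumptions

A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags, such that each variable occurs in a nonempty consecutive run of bags and the variables of each clause lie together in some bag. Its width is the largest bag size minus one.

The *primal pathwidth SETH* (pw-SETH) of Lampis [9] states that for no $\eta>0$ can 3-SAT, with a given path decomposition of width $p$, be solved in time $(2-\eta)^p$ times a polynomial. Our other conditional bound assumes FPT $\ne$ W[1]. We do not assume the Exponential Time Hypothesis, of which refutations have recently been announced (see [10]).

## 2 Some properties of sorted allocations

The first property lets us analyze a construction one block of demands at a time.

**Property 1.** Partition the demands into blocks $B_1,B_2,\dots$. Let the target consist of multisets $T_1,T_2,\dots$, where $|T_j|=|B_j|$ and $\max T_j<\min T_{j+1}$. Suppose that $\vec x\succeq\vec x^{\,T}$, and that the flows of $B_i$ form the multiset $T_i$ for all $i<j$. Then:

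(a) every flow in $B_j$ is at least $\min T_j$;

(b) if $x_d\le b_d$ for all $d\in B_j$, and the numbers $b_d$ form the multiset $T_j$, then $x_d=b_d$ for all $d\in B_j$.

*Proof.* Of two different multisets of equal size, the lexicographically greater is the one with fewer copies of the smallest value at which the multiplicities differ. Deleting $T_1,\dots,T_{j-1}$ from both $x$ and the target therefore preserves their order. So the $|B_j|$ smallest remaining flows, sorted, are $\succeq\vec T_j$.

The sorted flows of $B_j$ are entrywise at least as large as these, and hence are also $\succeq\vec T_j$. This gives (a). In (b), they are in addition entrywise at most $\vec T_j$, so they equal $\vec T_j$. Then $\sum_{d\in B_j}x_d=\sum_{d\in B_j}b_d$, and every inequality is tight. □

The second property removes the dependence on large capacities.

**Property 2.** Let $y$ be the sorted OIS, put $y_0=0$, and let $t\ge y_{j-1}$ be an integer. Then $y_j\ge t$ if and only if some feasible $x$ with all flows in $\{y_1,\dots,y_{j-1},t\}$ satisfies
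$$\vec x\succeq(y_1,\dots,y_{j-1},t,\dots,t).$$

*Proof.* If $y_j\ge t$, take an OIS and reduce every flow above $t$ to $t$. Conversely, such an $x$ gives $y\succeq\vec x\succeq(y_1,\dots,y_{j-1},t,\dots,t)$, so $y_j\ge t$. □

## 3 Computational complexity

We pass through an intermediate problem. A *literal* of a variable $t\in\{0,\dots,n\}$ is either $t$ or $n-t$.

**NARROW SYSTEM:**
INSTANCE: A number $n=2^h$ with $h\ge1$, and a list of $m$ inequalities. Each bounds a sum of at most four literals, of distinct variables, from above by an integer $\gamma\in\{0,\dots,4n\}$.
QUESTION: Is there a solution with all variables in $\{0,\dots,n\}$?

Every satisfiable inequality in at most four variables with coefficients $\pm1$ can be written in this form. An equation counts as two inequalities. A variable is *live* from the first inequality containing it to the last, inclusive. The *width* of the system is the largest number of variables live at one inequality.

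### 3.1 Simulating a system on a tree

**Proposition 1.** *Let $\kappa\ge8$. A narrow system of width at most $\kappa$ can be transformed, in time $n(m+h)^{O(1)}$, into an instance of FIXMMF-MF on a tree of maximum degree three and load at most $\kappa+4$. The instance has $D=O(mnh)$ demands, $O(D)$ edges, and capacities $O(\kappa D^2)$. Each variable is represented by the flow of one demand minus a constant, and:*

*(i) every solution of the system is represented by a feasible $x$ with $\vec x=\vec x^{\,T}$;*

*(ii) every feasible $x$ with $\vec x\succeq\vec x^{\,T}$ has $\vec x=\vec x^{\,T}$ and represents a solution.*

*Proof.* The demands will be divided into an ordered list of blocks. Each block has a *pattern*, which is a multiset of numbers from $\{0,\dots,n\}$. The demands of the $j$th block have *base* $(n+1)j$, and the target of the block is its pattern shifted by this base. Thus Property 1 applies.

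The *excess* of a demand is its flow minus its base. In formulas, the name of a demand denotes its excess. An edge with *bound* $\gamma$ has capacity $\gamma$ plus the bases of the demands using it, so it limits the sum of their excesses to $\gamma$. An edge whose bound is not specified is *free*: if $\nu$ demands use it, its bound is $\nu n+1$.

*Step 1: wires.* We build a path of free edges, called the *spine*, from left to right. Each variable $t$ gets a *wire* of demands $s^0,s^1,\dots,s^M$, where $M$ depends on the variable. The intended excess of $s^j$ is $t$ for even $j$ and $n-t$ for odd $j$. Each live variable has one *current* demand, which follows the spine as it is extended.

For each inequality in turn, with right-hand side $\gamma$, do the following.

1. For each variable that occurs for the first time, add a spine vertex and start $s^0$ there.
2. For each variable of the inequality whose current demand $s^j$ has the wrong parity for its literal, add a spine vertex with a pendant edge of bound $n$. End $s^j$ at the new leaf, and start the new current demand $s^{j+1}$ there.
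3. Add a spine vertex $\sigma$, a new vertex $\rho$, and a *test edge* $\sigma\rho$ of bound $2\gamma$. For each variable of the inequality, attach two pendant edges of bound $n$ to $\rho$. Its current demand $s^j$ passes through $\sigma$ and $\rho$ and ends at the first leaf. The demand $s^{j+1}$ joins the two leaves. The demand $s^{j+2}$ runs from the second leaf through $\rho$ to $\sigma$. It becomes current, or ends at $\sigma$ if the variable does not occur again.

Consecutive demands of a wire share a pendant edge that no other demand uses, so
$$s^{j-1}+s^j\le n. \tag{1}$$
The test edge carries $s^j$ and $s^{j+2}$ for each variable of its inequality, and nothing else. With the intended excesses it therefore expresses that inequality, multiplied by two.

*Step 2: switches.* A switch begins with an edge $g_0g'_0$ of bound 1, used by two demands $a_0,a'_0$. For $j=1,\dots,h$, attach a star with centre $o_j$ and leaves $g_{j-1},l_j,g_j$, as follows.

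| edge | used by | bound |
|---|---|---|
| $g_{j-1}o_j$ | $a_{j-1},\ p_j$ | $2^{j-1}$ |
| $l_jo_j$ | $a_{j-1},\ q_j$ | $2^{j-1}$ |
| $o_jg_j$ | $p_j,\ q_j,\ a_j$ | $2^j$ |

Attach an identical chain, with primed names, at $g'_0$. The edges used by each demand form a path.

The first block of the switch is $\{a_0,a'_0\}$, with pattern $(0,1)$. For $j=1,\dots,h$ in turn, there follow $\{p_j,p'_j\}$ and $\{q_j,q'_j\}$, each with pattern $(0,2^{j-1})$, and then $\{a_j,a'_j\}$, with pattern $(0,2^j)$.

The switch is in *state* $\beta\in\{0,1\}$ if, for all $j$,
$$a_j=2^j\beta,\qquad p_j=q_j=2^{j-1}(1-\beta), \tag{2}$$
and the primed demands satisfy (2) with $1-\beta$ in place of $\beta$. Both states meet the bounds and patterns of the switch. They give $(a_h,a'_h)=(0,n)$ and $(n,0)$, respectively.

*Step 3: selectors.* Fix a variable, and let $z_0$ be the spine vertex where its wire starts. Attach a path $z_0z_1\cdots z_n$ and extend $s^0$ along all of it.

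For each $i=1,\dots,n$, take a new switch and identify its vertex $g_h$ with $z_i$. Extend its demand $a_h$ over the edge $z_iz_{i-1}$, and give that edge the bound $n+i-1$.

At the vertex $g'_h$ of this switch attach a path of $M+2$ edges. Extend $a'_h$ over the first of them, and introduce demands $u_i^0,\dots,u_i^M$. In order, the edges are used by
$$\{a'_h,u_i^0\},\quad\{u_i^0\},\quad\{u_i^0,u_i^1\},\quad\dots,\quad\{u_i^{M-1},u_i^M\},$$
and have bounds $n+i-1,\ i,\ n,\dots,n$. The constraints added for switch $i$ are thus
$$s^0+a_h\le n+i-1,\qquad u_i^0+a'_h\le n+i-1,\qquad u_i^0\le i, \tag{3}$$
$$u_i^{j-1}+u_i^j\le n\qquad(j=1,\dots,M). \tag{4}$$

For $j=0,\dots,M$, the set $W^j=\{s^j,u_1^j,\dots,u_n^j\}$ is a block with pattern $(0,1,\dots,n)$. The list of blocks contains first the blocks of all switches, and then $W^0,\dots,W^M$ for each variable.

*Size and load.* The network is a tree. A spine vertex is visited by at most $\kappa+4$ demands, a vertex $\rho$ by at most 12, and any other vertex by at most 5.

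Replace each vertex of degree greater than three by a path of free edges, with one former edge attached at each vertex of the path. This leaves the set of demands on every former edge unchanged and does not increase the load.

There are at most $4m$ variables and at most $16m$ wire demands. A switch has $6h+2$ demands. Hence
$$D\le 4mn(6h+2)+16m(n+1).$$
There are $O(D)$ edges. Since $n<D$ and there are at most $D$ blocks, the bases are $O(D^2)$ and the capacities are $O(\kappa D^2)$. The construction takes the stated time.

*Proof of (i).* Let a variable have value $t$. Set
$$s^0=t,\qquad u_i^0=\begin{cases}i-1,&i\le t,\\ i,&i>t.\end{cases} \tag{5}$$
Put switch $i$ in state 0 if $i\le t$, and in state 1 otherwise. Then (3) holds, and the excesses of $W^0$ are a permutation of $0,\dots,n$.

Define the remaining excesses by equality in (1) and (4). The map $\xi\mapsto n-\xi$ preserves $\{0,\dots,n\}$, so every $W^j$ has its pattern. The test edges are respected because the system is satisfied. The free edges are respected because no excess exceeds $n$.

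*Proof of (ii).* We apply Property 1 to the blocks in order.

In a switch, $a_0$ and $a'_0$ are non-negative by (a), and their sum is at most 1. They are therefore bounded by a permutation of $(0,1)$. By (b), $(a_0,a'_0)=(\beta,1-\beta)$ for some $\beta\in\{0,1\}$.

Suppose that (2) and its primed version hold up to index $j-1$. The first two edges of the $j$th stars give $p_j,q_j\le2^{j-1}(1-\beta)$ and $p'_j,q'_j\le2^{j-1}\beta$. By (b), these are equalities. The third edges then give $a_j\le2^j\beta$ and $a'_j\le2^j(1-\beta)$, and (b) again gives equality. So every switch is in one of its two states.

Now consider a block $W^0$, and put $t=s^0$. We have $t\ge0$ by (a), and $t\le n$ by (3) for $i=1$. If $i\le t$, the first inequality of (3) excludes $a_h=n$ in switch $i$. Hence $a'_h=n$ there, and $u_i^0\le i-1$. If $i>t$, we have $u_i^0\le i$. These upper bounds, together with $t$, form a permutation of $0,\dots,n$. So (b) gives (5).

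By (1) and (4), each excess in $W^j$ is at most $n$ minus the corresponding excess in $W^{j-1}$. These bounds again form the pattern, so equality holds for $j=1,\dots,M$ in turn. Every block therefore has its pattern, and every wire has its intended excesses. The test edges now show that the system is satisfied. □

The stars in Step 2 have the form of Example 4 in [1]. The exponential growth of a small change along a chain of bottlenecks was observed for continuous flows by Afek, Mansour and Ostfeld [11]. Here the mirrored chain and the demands $u_i^j$ keep such changes from affecting the sorted vector.

### 3.2 Lower bounds

We next store many Boolean variables in a few large integer variables, as is usual in reductions of this kind [9,12].

**Proposition 2.** *Let a CNF formula $\varphi$ be given with a path decomposition whose bags have size at most $kh$. In time polynomial in the input, $k$ and $h$, one can construct a narrow system with $n=2^h$, width at most $k+4$, and $O(kh^2|\varphi|)$ inequalities. The variables of $\varphi$ are among those of the system, and the restrictions of its solutions to them are exactly the satisfying assignments.*

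*Proof.* We keep $k$ *registers*, each a variable holding an $h$-bit number and initially set to 0. Their $kh$ bit positions are called *slots*. In order of first appearance, assign slots to the variables of $\varphi$ so that variables sharing a bag get different slots.

A *rotation* of a register $t$ first reads its lowest bit. It introduces variables $b,r,r'$ with
$$b\le1,\qquad r'=r,\qquad t=r+r'+b.$$
It then writes a bit $\alpha_0$ in the highest position. This bit is either $b$ itself or a new variable with $\alpha_0\le1$. The equations are
$$\alpha'_{j-1}=\alpha_{j-1},\quad \alpha_j=\alpha_{j-1}+\alpha'_{j-1}\quad(j=1,\dots,h-1),\qquad t^{\rm new}=r+\alpha_{h-1},$$
and $t^{\rm new}$ replaces $t$ as the register.

A *sweep* rotates each register $h$ times. It reads each slot once, and returns its bit to the same position unless the bit is overwritten.

Process the bags in order. For each variable of $\varphi$ that first appears in the current bag, make a sweep that writes this variable into its slot.

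Then, for each untested clause contained in the bag, make a sweep that overwrites nothing. Begin it with a new flag $f=0$. Whenever the bit $b$ just read belongs to a literal of the clause, replace the flag by a new variable $f'$. Require $f'\le f+b$ for a positive literal, and $f'\le f+1-b$ for a negative one. Require the last flag to be at least 1. Such flags exist exactly when the clause is satisfied.

A slot is not overwritten while its variable remains in the current bag, which proves the claim about solutions. During a rotation, the live variables are at most the other $k-1$ registers, four variables of the rotation, and one flag. During a flag update they are at most the other registers and $r,b,f,f'$. Hence the width is at most $k+4$. There are $O(|\varphi|)$ sweeps, each with $O(kh^2)$ inequalities. □

We can now prove the main result.

**Proposition 3.** *Consider FIXMMF-MF on trees of maximum degree three, with capacities polynomial in $D$.*

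*(a) Under the pw-SETH, for no fixed $w\ge12$ and $\varepsilon>0$ can the instances of load at most $w$ be solved in time $O(L^{w-8-\varepsilon})$.*

*(b) The problem is W[1]-hard when parameterized by the load. Unless FPT $=$ W[1], it has no algorithm with running time $f(w)L^{O(1)}$ for a computable $f$.*

*Proof.* (a) Put $k=w-8$, and assume without loss of generality that $\varepsilon<1$. Given a formula with a path decomposition of width $p$, put $h=\lceil(p+1)/k\rceil$. Apply Proposition 2, and then Proposition 1 with $\kappa=k+4$.

The resulting instance has load at most $w$, and its answer is positive exactly when the formula is satisfiable. Its length and its construction time are at most $2^{p/k}$ times a polynomial. The supposed algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/k)p}$ times a polynomial, contradicting the pw-SETH.

(b) We reduce from the W[1]-complete problem of finding a clique of size $k\ge4$. Add isolated vertices until the number of vertices is the next power of two, $2^h$. Describe $k$ chosen vertices by $kh$ Boolean variables. For every two positions and every ordered pair of equal or non-adjacent vertices, one clause forbids that pair in those positions.

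This formula has polynomial size and a decomposition with a single bag of size $kh$. Propositions 2 and 1 produce, in polynomial time, an equivalent instance of load at most $k+8$. □

In the exact method of [1], the flow vectors that are optimal for the last mixed-integer program are precisely the OISs. One might hope to replace that program by an equivalent linear program, using additional variables and inequalities. The next bound limits this approach without any complexity assumption. It concerns programs that retain all optimal solutions.

**Proposition 4.** *For every fixed $w\ge12$ there are instances with arbitrarily large $D$, on trees of maximum degree three and load at most $w$, with the following property. Every linear program whose set of optimal solutions projects onto the convex hull of the OISs has at least $D^{0.58(w-8)}$ inequalities.*

*Proof.* Kaibel and Weltge [13] proved that every extended formulation of the correlation polytope $\operatorname{conv}\{bb^{\top}:b\in\{0,1\}^N\}$ has at least $1.5^N$ inequalities.

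Put $k=w-8$ and $N=kh-1$. Take the formula expressing $b_{ij}=b_i\wedge b_j$ for $1\le i<j\le N$, with bags $\{b_1,\dots,b_N,b_{ij}\}$. Propositions 2 and 1 give an instance with $2^h<D=O(2^hh^5)$.

The formula is satisfiable, so by Proposition 1 the OISs are exactly the feasible allocations with $\vec x=\vec x^{\,T}$. An affine map sends them onto the satisfying assignments, and hence sends their convex hull onto the correlation polytope. Fixing the objective value of the linear program adds only an equation. The program therefore has at least $1.5^{kh-1}$ inequalities. Since $\log_21.5>0.58$, this exceeds $D^{0.58k}$ for large $h$. □

In Section 4 we show that the fair problem is polynomial for every fixed load. The next result shows that this depends on the fairness objective.

**Proposition 5.** *With capacities in binary, maximizing $\sum_dx_d$ over feasible allocations is NP-hard on trees of maximum degree three and load at most 14.*

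*Proof.* We encode SUBSET SUM by partial sums, as in [8]. Let $n$ be the least power of two exceeding both the required sum and the sum of all items. Start a running sum at $S=0$.

For each item, introduce $b\le1$ and $\alpha=0$. For each binary digit of the item, starting with the highest, write $\alpha'=\alpha$ and $\alpha^{\rm new}=\alpha+\alpha'$, adding $b$ to the right-hand side if the digit is 1. Then write $S^{\rm new}=S+\alpha$. Finally, equate $S$ with the required sum. This system has width at most 5.

Carry out only Step 1 of Proposition 1, with all bases zero. Give the test edges bound $2\gamma+1$, so that capacities are positive. After the last inequality of a variable, make $M$ even by one more change of parity if necessary, and end $s^M$ on a new pendant edge of the spine. Let $s^0$ also start on a new pendant edge, at its first spine vertex. Give both edges bound $n$, and add a demand joining their leaves. Reduce the degrees as before. The instance has polynomial size and load at most $2\cdot5+4=14$.

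Each wire is now an even cycle of demands in which neighbouring flows sum to at most $n$. The total flow is therefore at most $nD/2$, with equality exactly when every wire alternates between some $t$ and $n-t$. For such flows, the test edges express the system. So $nD/2$ is attainable exactly when the system has a solution. □

## 4 Two algorithms

The first algorithm matches Proposition 3(a) up to an additive constant in the exponent.

**Proposition 6.** *On a tree of load $w$, with capacities in binary, an OIS can be computed in time $D^wL^{O(1)}$.*

*Proof.* First restrict all flows to a given set $\Lambda=\{\lambda_1<\dots<\lambda_q\}$ with $q\le D$. In the spirit of the distribution approach [14], charge a demand $(D+1)^{q-i}$ if its flow is $\lambda_i$. The digits of the total charge in base $D+1$ are the multiplicities of the values. Minimizing the charge therefore maximizes the sorted vector.

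The minimum is found by standard dynamic programming (compare [8]). Root the tree, and charge each demand at the highest vertex of its path. Let $X_v$ be the set of demands visiting $v$. For each assignment $X_v\to\Lambda$, store the least total charge in the subtree of $v$ among extensions that respect the capacities within that subtree, or $\infty$ if there is none.

The subtree of a child $v'$ interacts with the rest of the tree only through the demands using the edge $vv'$. Minimize the child's table over its other demands, and discard assignments that violate the capacity of $vv'$. Adding the resulting entries over all children, together with the charges made at $v$, gives the table of $v$. Every table has at most $D^w$ entries, so the restricted problem takes time $D^wL^{O(1)}$.

Now determine the entries $y_1,\dots,y_D$ of the sorted OIS in order. By Property 2, one restricted problem with $\Lambda=\{y_1,\dots,y_{j-1},t\}$ decides whether $y_j\ge t$. Binary search between $y_{j-1}$ and $\max_ec_e$ finds $y_j$ with $O(L)$ such calls. A final call with $\Lambda=\{y_1,\dots,y_D\}$ returns an OIS. □

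For high loads and arbitrary networks, a different argument applies. Call a feasible allocation *stable* if each demand $d$ uses a saturated edge on which no flow exceeds $x_d+1$. By Property 4 of [1], every OIS is stable. We enumerate stable allocations by lifting in unit steps, a procedure of the kind used in [3].

**Proposition 7.** *Every instance has at most $\binom D{\lfloor D/2\rfloor}$ stable allocations, and for $D\ge2$ some instance has this many OISs. On any network, an OIS can be computed in time $2^DL^{O(1)}$.*

*Proof.* Fix an ordering of the demands and start with zero flows. In rounds $l=0,1,\dots$, visit the unfrozen demands, in the given order if $l$ is even and in reverse order if $l$ is odd. Give each one more unit if it fits, and freeze it otherwise.

Suppose that $x$ is stable and that the ordering lists the demands with odd $x_d$ first. We claim that the output is $x$. Inductively, round $l$ starts with flows $\min(x_d,l)$, and the unfrozen demands are those with $x_d\ge l$. As long as the current vector is at most $x$, a demand with $x_d>l$ receives its unit. A demand with $x_d=l$ is visited after all demands whose value in $x$ is $l+1$. Its saturated edge is then already full, so it is frozen. This proves the claim.

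If the set of odd entries of one stable allocation is contained in that of another, a single ordering produces both, so they are equal. These sets therefore form an antichain, and Sperner's theorem gives the bound. A single edge of capacity $\lfloor D/2\rfloor$, used by all demands, attains it.

To find an OIS, run one ordering for each possible set of odd entries and keep the best output. Stretches of rounds in which nothing freezes can be skipped, by dividing each residual capacity by the number of unfrozen demands on its edge. At most $D$ other rounds occur, so each run takes polynomial time. □

## 5 Conclusions

On trees of load $w$, MMF modular flows can be computed in time $L^{w+O(1)}$ for arbitrary capacities. Under the pw-SETH, the exponent cannot be reduced below $w-8$ for any fixed $w\ge12$. Unconditionally, linear programs that describe all optimal solutions can require $D^{\Omega(w)}$ inequalities.

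Both the algorithm and the lower bounds come from the ties between optimal solutions. Over all OISs, a demand takes at most $D$ values, which makes fairness easier than maximizing total flow unless P $=$ NP. Yet $w-8$ demands can each choose among almost that many values at once. The exact additive constant in the exponent remains open.
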